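\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bL}{\mathbb{L}}
\newcommand{\bU}{\mathbb{U}}
\newcommand{\bG}{\mathbb{G}}
\newcommand{\bV}{\mathbb{V}}
\newcommand{\bW}{\mathbb{W}}
\newcommand{\rU}{\mathrm{U}}
\newcommand{\rV}{\mathrm{V}}
\newcommand{\rR}{\mathrm{R}}
\newcommand{\rI}{\mathrm{I}}
\newcommand{\cC}{\mathcal{C}}
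\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title[Extremal Solutions for Control Path-Dependent Games]{Extremal Viscosity Solutions, Comparison and Generic Nonuniqueness for State and Control Path-Dependent Stochastic Differential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study zero-sum stochastic differential games with recursive cost whose data depend on the past of the state and of both controls. The data are bounded, Lipschitz in the state path for the supremum norm, and uniformly continuous in the control histories for the $L^1$ norm. The controls are c\`adl\`ag with values in compact sets, and the diffusion may degenerate. For a notion of solution of Crandall--Lions type, we prove that the lower value functional solves the lower path-dependent Hamilton--Jacobi--Isaacs equation and is the smallest of its bounded viscosity super-solutions. The largest bounded sub-solution is also a solution, and it is the value of a second game. Symmetric statements hold for the upper equation. We deduce comparison and uniqueness for one-player problems, and for games whose data are also uniformly continuous in the control histories for the topology of relaxed controls. In general uniqueness is false: if both players have at least two actions, it fails for an open and dense set of running costs. An example shows that Lipschitz continuity in the control paths for the supremum norm, the hypothesis of Moon (arXiv:1911.00315), does not by itself make the value a solution.
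\end{abstract}

\maketitle

\section{Introduction}

Fleming and Souganidis \cite{FS} showed that the lower and upper values of a Markovian stochastic zero-sum differential game, defined through nonanticipative strategies, are the unique viscosity solutions of two Hamilton--Jacobi--Isaacs (HJI) equations. Buckdahn and Li \cite{BL} extended this to costs given by a backward stochastic differential equation (BSDE). In both theorems, it is the uniqueness statement that allows one to recover the value from the equation.

When the data depend on the past of the state, the HJI equations are written with the path derivatives of \cite{CF,Dup}. Such games were studied in weak formulation in \cite{PZ,PTZ}, and Zhang \cite{FZ} proved the existence of the value in strong formulation under the Isaacs condition. Uniqueness of solutions of Crandall--Lions type was obtained for Bellman equations by Zhou \cite{Zhou} and by Cosso, Gozzi, Rosestolato and Russo \cite{CGRR}. Tang and Zhou \cite{TZhou} obtained it for Isaacs equations, among solutions that are locally Lipschitz in the path. See \cite{Gom} for recent results on first-order equations. In these works the coefficients involve only the current values of the controls.

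Saporito \cite{Sap} allowed dependence on the past of the controls and proved a verification theorem for classical solutions. Moon \cite{Moon} introduced the corresponding zero-sum game and its lower and upper path-dependent HJI (PHJI) equations. Their distinctive feature is that the time derivative depends on the current actions and stands inside the minimax. The main theorem of \cite{Moon} states that the value functionals $\bL$ and $\bU$ are viscosity solutions of these equations. Whether the equations determine the values is left open there.

In this paper, we determine the extremal solutions of the PHJI equations. We keep the c\`adl\`ag controls, the strategies and the BSDE cost of \cite{Moon}. The data are bounded, Lipschitz in the state path, and uniformly continuous in the control histories for the $L^1$ norm (Assumption \ref{A1}). Theorem \ref{T_main} shows that $\bL$ solves the lower equation and lies below every bounded lower semicontinuous super-solution. It also shows that there is a largest bounded sub-solution $\bL^\sharp$. This is again a solution, and it is the value of a game in which the minimizer announces reaction rules and the maximizer responds. Symmetrically, $\bU$ is the largest sub-solution of the upper equation. Thus each equation determines its value functional, whether or not it has other solutions.

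Uniqueness for the lower equation is therefore equivalent to $\bL=\bL^\sharp$. We prove this equality, and hence comparison, when the game has a value, which covers all one-player problems. We also prove it when the data are uniformly continuous in the control histories for the topology of relaxed controls (Theorem \ref{T_unique}). However, if each player has at least two actions, then $\bL\neq\bL^\sharp$ for an open and dense set of running costs, some of which are Lipschitz (Theorem \ref{T_generic}). The reason is that a cost can reward the player who oscillates faster, and the equation does not record which player can do so.

Our setting differs from that of \cite{Moon} in two respects. First, \cite{Moon} assumes Lipschitz continuity in the control paths for the supremum norm. Neither hypothesis implies the other, and some change is necessary: Example \ref{Ex} shows that \cite[Theorem 5.1]{Moon} fails under that hypothesis alone. Second, we use viscosity solutions in the style of \cite{TZhou,Zhou}, and we let the control history vary in the test. The definition in \cite{Moon} uses the compact H\"older sets of \cite{TZhang} and keeps the history fixed. Our results on extremality and uniqueness concern the former notion.

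The main proof has two parts. We first show that a super-solution satisfies a super-optimality principle against each constant action of the maximizer. Such principles, and their use in the absence of uniqueness, are known in finite dimensions \cite{Sor,Sw}. They correspond to the stability property of Krasovskii and Subbotin \cite{KS}. Here we combine Zhou's smooth gauge \cite{Zhou}, a penalized form of Krylov's shaking of coefficients \cite{Kry}, and sup-convolutions \cite{LL}. As in \cite{CGRR}, we compare with smooth approximations of a value functional. We then turn the principle into a strategy, by a version of control with a guide \cite{KS} in which the step is halved whenever the opponent's control has moved appreciably. This is where c\`adl\`ag controls are essential.

Section \ref{S2} contains the notation and a variational principle. The games are formulated in Section \ref{S3}, and dynamic programming is treated in Section \ref{S4}. The main theorem is proved in Section \ref{S5}. Section \ref{S6} deals with uniqueness and the game value, and ends with some open problems.

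\section{Notation and Preliminaries}\label{S2}

Fix $T>0$. We work on the Wiener space of an $n'$-dimensional Brownian motion $B$, with its augmented filtration $(\cF_t)$, and write $\E_t=\E[\,\cdot\,|\cF_t]$. Relations between random variables hold almost surely. A \emph{modulus} is a continuous, concave, strictly increasing function on $[0,\infty)$ that vanishes at $0$. The constant $C$ and the modulus $\varpi$ may change from line to line.

Let $K$ be a compact subset of a Euclidean space, with the norm scaled so that $K$ has diameter at most $1$. Its points are called \emph{outcomes}. A \emph{position} at time $t$ is a triple
\[
\xi=(t,a,c),\qquad a\in C([0,t],\R^n),\quad c\in L^1([0,t],K),
\]
where $a$ is the state path and $c$ is the control history. Let $E_t$ be the set of these triples, $E[s,s']=\bigcup_{s\le t\le s'}E_t$ and $E=E[0,T]$. We put
\[
d(\xi,\xi')=|t-t'|+\|a-a'\|_\infty+\|c-c'\|_1,\qquad \|c-c'\|_1=\int_0^{t\wedge t'}|c_r-c'_r|\dd r,
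\]
where state paths are extended as constants after their terminal times. Then $(E,d)$ is a complete separable metric space. For $s\le t$, $\xi|_s$ is the restriction of $\xi$ to $[0,s]$. For $s\ge t$ and $k\in K$, $\xi^k_s\in E_s$ is the flat extension, in which $a$ is continued by $a_t$ and $c$ by $k$.

As in \cite{TZhou}, derivatives are defined through the functional It\^o formula.

\begin{definition}
A continuous functional $\phi$ on $E[s,s']$ belongs to $\cC^{1,2}[s,s']$ if there are continuous maps $\partial_t\phi$ on $E[s,s']\times K$ and $\partial_x\phi$, $\partial_{xx}\phi$ on $E[s,s']$ with the following property. Take any $(t,a,c)\in E[s,s']$. Continue $a$ by an It\^o process $x$ with bounded coefficients and $c$ by a progressive $K$-valued process $k$, and let $\xi_r$ be the resulting position at time $r$. Then
\[
\mathrm d\phi(\xi_r)=\partial_t\phi(\xi_r,k_r)\dd r+\langle\partial_x\phi(\xi_r),\mathrm dx_r\rangle+\tfrac12\Tr\bigl(\partial_{xx}\phi(\xi_r)\dd\langle x\rangle_r\bigr),\qquad r\in[t,s'].
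\]
\end{definition}

Thus $\partial_t\phi(\xi,k)$ is the derivative along the flat extension with outcome $k$, as in \cite{Moon,Sap}. The class is an algebra. It contains $g(\xi|_s,t,a_t)+\int_s^t\vartheta(c_r)\dd r$ whenever $\vartheta\in C(K)$ and $g,\partial_tg,D_xg,D^2_xg$ are jointly continuous.

We use a gauge of the kind introduced by Zhou \cite{Zhou}. For $b\in\R^n$ and $\mu\ge|b|$, let
\[
\Upsilon(\mu,b)=\mu^2+|b|^4/\mu^2,\qquad \Upsilon(0,0)=0,\qquad Q=\Upsilon^2 .
\]
Then
\begin{equation}\label{e_gauge}
\mu^2\le\Upsilon\le2\mu^2,\quad |D_b\Upsilon|\le C\mu,\quad |D^2_b\Upsilon|\le C,\quad |D_bQ|\le C\mu^3,\quad |D_b^2Q|\le C\mu^2,
\end{equation}
and $\partial_\mu\Upsilon=0$ when $|b|=\mu$. Let $b_r$ be a continuous semimartingale and $\mu_r=\mu_0\vee\max_{r'\le r}|b_{r'}|$ with $\mu_0>0$. Since $\mu_r$ increases only when $|b_r|=\mu_r$, It\^o's formula for $\Upsilon(\mu_r,b_r)$ and $Q(\mu_r,b_r)$ has no $\mathrm d\mu_r$ term. For $Q$ this remains true when $\mu_0=0$, by passing to the limit.

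The next lemma is a version of the Borwein--Preiss principle in \cite[Lemma 2.13]{Zhou}.

\begin{lemma}\label{L_var}
Let $F$ be upper semicontinuous and bounded above on $E[s,s']$, and let $F(\xi^0)\ge\sup F-\delta$ with $0<\delta\le1$. There are a position $\xi^*$ with $t^*\in[t^0,s']$ and a functional $\chi$ such that $F-\chi$ attains its maximum over $E[t^*,s']$ at $\xi^*$, and
\[
F(\xi^*)\ge F(\xi^0),\qquad d(\xi^*,\xi^0)\le3\delta^{1/4}.
\]
If $t^*<s'$, then $\chi\in\cC^{1,2}[t^*,s']$ and its derivatives at $\xi^*$ are bounded by $C\delta^{1/2}$, where $C$ depends only on $n$.
\end{lemma}

\begin{proof}
For $t\ge\bar t$, let
\[
\Delta_{\bar\xi}(\xi)=(t-\bar t)^2+\|c-\bar c\|_1+Q(\|a-\bar a\|_\infty,a_t-\bar a_{\bar t}).
\]
Set $F_{-1}=F$. Given $\xi^j$, put $F_j=F_{j-1}-2^{-j}\Delta_{\xi^j}$ on $E[t^j,s']$, and choose $\xi^{j+1}$ in this set with $F_j(\xi^{j+1})\ge\max\{F_j(\xi^j),\sup F_j-4^{-j-1}\delta\}$. The numbers $m_j=F_j(\xi^j)=F_{j-1}(\xi^j)$ increase to a limit $m_\infty$. For $\ell\ge j$,
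\[
F_j(\xi^\ell)\ge m_\ell\ge m_j\ge F_{j-1}(\xi^\ell)-4^{-j}\delta,
\]
so $\Delta_{\xi^j}(\xi^\ell)\le2^{-j}\delta$. Hence $\xi^j$ converges to some $\xi^*$, and $\Delta_{\xi^j}(\xi^*)\le\delta$ for all $j$.

Let $\chi=\sum_j2^{-j}\Delta_{\xi^j}\ge0$. Upper semicontinuity gives $F_j(\xi^*)\ge m_\infty$ for all $j$, and so $(F-\chi)(\xi^*)\ge m_\infty$. On $E[t^*,s']$ we have $F-\chi\le F_{j-1}\le m_j+4^{-j}\delta$, so $\xi^*$ is a maximum point. By \eqref{e_gauge}, the series and its derivatives converge uniformly on bounded sets, and the stated bounds follow.
\end{proof}

Finally, let $\pi=\{s_0<\dots<s_N\}$ be a uniform grid of mesh $h\le1$. For a path $a$ on $[0,t]$ with $t\in[s_0,s_N]$, define $a^\pi$ as follows. It equals $a$ on $[0,s_0]$, interpolates $a$ linearly between the grid times not exceeding $t$, and is constant after the last of them. For $s_j\le t$ and $j<N$, let $\mu_j(a)$ be the maximum of $|a_r-a_{s_j}|$ over $s_j\le r\le s_{j+1}\wedge t$. Then
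\begin{equation}\label{e_grid}
\|a-a^\pi\|_\infty\le2\max_j\mu_j(a),\qquad \E_{s_0}\bigl[\max_j\mu_j(x)^4\bigr]\le Ch
\end{equation}
for every It\^o process $x$ whose coefficients are bounded by a given constant.

\section{Problem Formulation}\label{S3}

Player 1 minimizes and has a compact action set $\rU$. Player 2 maximizes and has a compact action set $\rV$. Both sets lie in Euclidean spaces, and $K=\rU\times\rV$. We write $k=(u,v)$ and $c=(z,w)$. Given $\xi=(t,a,c)$ and a progressive $K$-valued process $k$ on $[t,T]$, consider
\begin{align}
\mathrm dx_r&=f(\xi_r,k_r)\dd r+\sigma(\xi_r,k_r)\dd B_r, & x&=a\ \text{ on }[0,t],\label{e_sde}\\
\mathrm dy_r&=-l(\xi_r,k_r,y_r,q_r)\dd r+\langle q_r,\mathrm dB_r\rangle, & y_T&=m(\xi_T).\label{e_bsde}
\end{align}
Here $\xi_r\in E_r$ consists of the path of $x$ and of the history $c$ continued by $k$. The cost is $J(\xi;k)=y_t$. If \eqref{e_bsde} is solved up to a stopping time $\tau$ with terminal value $\zeta$, we denote $y_t$ by $\Pi^{\xi,k}_{t,\tau}[\zeta]$. This is Peng's backward semigroup; see \cite{BL}.

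\begin{assumption}\label{A1}
There are a constant $L$ and a modulus $\omega$ with the following properties. The maps $f,\sigma,l,m$ are bounded by $L$, and $l$ is $L$-Lipschitz in $(y,q)$. Each $g\in\{f,\sigma,l(\cdot,\cdot,y,q),m\}$ satisfies
\begin{equation}\label{e_A1}
|g(\xi,k)-g(\xi',k')|\le L\|a-a'\|_\infty+\omega\bigl(|t-t'|+\|c-c'\|_1+|k-k'|\bigr).
\end{equation}
\end{assumption}

\begin{remark}
The coefficient written $f(A_t,Z_t^u,W_t^v)$ in \cite{Moon} is our $f(\xi,(u,v))$. Assumption \ref{A1} allows distributed memory, and also interactions between different times such as $\int_\tau^{t\vee\tau}|z_r-w_{r-\tau}|\dd r$. It covers the pointwise delay model of \cite[Remark 3.4]{Moon}, with bounded Lipschitz coefficients, after the change of variables $x_s-\int_0^sf_2\dd r$, $y_s+\int_0^sl_2\dd r$.
\end{remark}

Assumption \ref{A1} is in force from now on. Some auxiliary problems will satisfy it only \emph{piecewise}, meaning that \eqref{e_A1} holds when $t$ and $t'$ lie in the same cell $[s_j,s_{j+1})$ of a grid. The results of Sections \ref{S3} and \ref{S4}, and Lemma \ref{L_exp}, hold for such data with the same proofs, on any time interval and for any $K$.

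Equations \eqref{e_sde} and \eqref{e_bsde} are uniquely solvable. The following standard facts come from linearization of the BSDE and from the inequalities of Burkholder--Davis--Gundy, Gronwall and Jensen; see \cite[Chapters 3 and 4]{JZ}.

\begin{lemma}\label{L_est}
\begin{enumerate}[(i)]
\item Let $(y,q)$ and $(y',q')$ solve BSDEs on $[t,\tau]$ with bounded drivers $g,g'$ and bounded terminal values $\zeta,\zeta'$, where $g$ is $L$-Lipschitz in $(y,q)$. Then
\[
y_t-y'_t=\E_t\Bigl[\Phi_\tau(\zeta-\zeta')+\int_t^\tau\Phi_r\,(g-g')(r,y'_r,q'_r)\dd r\Bigr],
\]
where $\Phi_t=1$ and $\mathrm d\Phi_r=\Phi_r(H_r\dd r+\langle\bar H_r,\mathrm dB_r\rangle)$ with $|H|,|\bar H|\le L$. In particular, $\Pi$ is monotone and $|\Pi[\zeta]-\Pi[\zeta']|\le C(\E_t|\zeta-\zeta'|^2)^{1/2}$.
\item For $\cF_t$-measurable $\xi,\xi'\in E_t$,
\[
|J(\xi;k)-J(\xi';k')|\le C\|a-a'\|_\infty+\varpi\Bigl(\|c-c'\|_1+\E_t\int_t^T|k_r-k'_r|\dd r\Bigr).
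\]
\item Adding a bounded progressive error $e_r$ to $(f,\sigma,l)$ and a bounded error $e'$ to $m$ changes the cost by at most $C(\E_t[\int_t^T|e_r|^2\dd r+|e'|^2])^{1/2}$.
\end{enumerate}
\end{lemma}

We need four games with these data. In each of them, an \emph{initiator} chooses a control and a \emph{responder} chooses a strategy.

\begin{definition}
A \emph{game form} $(\rR,\rI,\kappa)$ consists of a compact metric space $\rR$, a separable metric space $\rI$, and a Borel map $\kappa:\rR\times\rI\to K$ with $|\kappa(u,i)-\kappa(u,i')|\le\dist(i,i')$.

Let $\mathcal R[t,s]$ and $\mathcal I[t,s]$ be the sets of adapted c\`adl\`ag processes on $[t,s]$ with values in $\rR$ and $\rI$. Processes that agree on $[t,s)$ are identified. The set $\mathcal A[t,s]$ of \emph{strategies} consists of the maps $\alpha:\mathcal I[t,s]\to\mathcal R[t,s]$ such that, for each $[t,s]$-valued stopping time $\tau$, $i=i'$ on $[t,\tau)$ implies $\alpha(i)=\alpha(i')$ on $[t,\tau)$.
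\end{definition}

If the responder minimizes, the value functional is
\begin{equation}\label{e_G}
\bG(\xi)=\essinf_{\alpha\in\mathcal A[t,T]}\ \esssup_{i\in\mathcal I[t,T]}J\bigl(\xi;\kappa(\alpha(i),i)\bigr).
\end{equation}
If the responder maximizes, we take $\esssup_\alpha\essinf_i$. This case reduces to \eqref{e_G}, with the sign of the value reversed, on replacing $(l,m)$ by $(-l(\cdot,\cdot,-y,-q),-m)$.

Fix a countable set $\Gamma_1$ of Borel maps $\gamma:\rV\to\rU$ such that
\begin{equation}\label{e_rules}
\inf_{\gamma\in\Gamma_1}\sup_{v\in\rV}F(\gamma(v),v)=\sup_{v\in\rV}\inf_{u\in\rU}F(u,v)\qquad\text{for all }F\in C(K).
\end{equation}
For instance, choose finite Borel partitions of $\rV$ with mesh tending to zero, and take the maps into a countable dense subset of $\rU$ that are constant on the cells of one of them. Define $\Gamma_2$, a set of maps $\rU\to\rV$, in the same way. Both sets carry the discrete metric. The four value functionals are given by the following table.
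\[
\begin{array}{c|c|c|c|l}
\text{value}&\rR&\rI&\text{outcome}&\text{responder}\\ \hline
\bL&\rU&\rV&(u,v)&\text{Player 1 (minimizes)}\\
\bL^\sharp&\rV&\Gamma_1&(\gamma(v),v)&\text{Player 2 (maximizes)}\\
\bU&\rV&\rU&(u,v)&\text{Player 2 (maximizes)}\\
\bU^\flat&\rU&\Gamma_2&(u,\gamma(u))&\text{Player 1 (minimizes)}
\end{array}
\]
The functionals $\bL$ and $\bU$ are the lower and upper values of \cite{Moon}.

\section{Dynamic Programming Principle}\label{S4}

In this section the game form is arbitrary and $\bG$ is given by \eqref{e_G}. The first two results follow the method of \cite{BL}.

\begin{proposition}\label{P_det}
The functional $\bG$ is deterministic and bounded, and
\begin{equation}\label{e_reg}
|\bG(\xi)-\bG(\xi')|\le C\|a-a'\|_\infty+\varpi(\|c-c'\|_1),\qquad\xi,\xi'\in E_t .
\end{equation}
Given $\xi$ and $\eps>0$, some strategy has cost at most $\bG(\xi)+\eps$ against every control. Against any strategy, some control yields a cost of at least $\bG(\xi)-\eps$.
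\end{proposition}

\begin{proof}
Let $\mathsf s$ be the shift of Wiener space by a Cameron--Martin path that is constant on $[t,T]$. Then $J(\xi;k)\circ\mathsf s=J(\xi;k\circ\mathsf s)$. The shift preserves null sets and permutes the controls, the stopping times and, by conjugation, the strategies. Hence $\bG(\xi)\circ\mathsf s=\bG(\xi)$. Being $\cF_t$-measurable, $\bG(\xi)$ is then invariant under all Cameron--Martin shifts, so it is constant. Lemma \ref{L_est} gives boundedness and \eqref{e_reg}.

If two controls agree on an event $A\in\cF_t$, then so do their images under a strategy: use the stopping time equal to $T$ on $A$ and to $t$ elsewhere. The costs also agree on $A$. Thus controls and strategies can be pasted along countable $\cF_t$-measurable partitions. An essential extremum is attained along a countable subfamily, and pasting according to its first $\eps$-optimal member proves the last two assertions.
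\end{proof}

\begin{theorem}\label{T_dpp}
For $\xi\in E_t$ and $t<s\le T$,
\begin{equation}\label{e_dpp}
\bG(\xi)=\essinf_{\alpha\in\mathcal A[t,s]}\ \esssup_{i\in\mathcal I[t,s]}\Pi_{t,s}^{\xi,\kappa(\alpha(i),i)}[\bG(\xi_s)].
\end{equation}
Moreover, $\bG$ is uniformly continuous on $E$.
\end{theorem}

\begin{proof}
The right side $\bG'$ of \eqref{e_dpp} is the value of a game on $[t,s]$, so Proposition \ref{P_det} applies to it. Fix $\eps>0$. Partition $E_s$ into countably many Borel sets $O_j\ni\xi^j$, so small that $\bG$ and all $J(\cdot\,;k)$ vary by at most $\eps$ on each of them.

Take an $\eps$-optimal strategy for $\bG'$, and an $\eps$-optimal $\alpha_j\in\mathcal A[s,T]$ at each $\xi^j$. Play the former before $s$, and play $\alpha_j$ from time $s$ on if $\xi_s\in O_j$. This is a strategy on $[t,T]$. Against any control its cost is at most $\Pi_{t,s}[\bG(\xi_s)+3\eps]\le\bG'+C\eps$.

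Conversely, let $\alpha\in\mathcal A[t,T]$. By nonanticipativity it induces a strategy on $[t,s]$. Choose $i^0$ that yields at least $\bG'-\eps$ against the latter. Continuing $i^0$ by a control $i$ on $[s,T]$ and applying $\alpha$ defines $\alpha'\in\mathcal A[s,T]$. Choose $i^j$ that yields at least $\bG(\xi^j)-\eps$ against $\alpha'$ from $\xi^j$. Continue $i^0$ by $i^j$ on $\{\xi_s\in O_j\}$. The cost against $\alpha$ is then at least $\Pi_{t,s}[\bG(\xi_s)-3\eps]\ge\bG'-C\eps$. This proves \eqref{e_dpp}.

Finally, \eqref{e_reg}, Lemma \ref{L_est} and the bounds on $f,\sigma,l$ give
\begin{equation}\label{e_time}
\bigl|\Pi^{\xi,k}_{t,s}[\bG(\xi_s)]-\bG(\xi')\bigr|\le\varpi(d(\xi,\xi')),\qquad\xi'\in E_s,
\end{equation}
uniformly in $k$. Uniform continuity follows from \eqref{e_dpp} and \eqref{e_time}.
\end{proof}

The next lemma lets the responder act as if the initiator announced each action together with its duration. Fix a dense sequence $\rI_0$ in $\rI$. A \emph{dyadic} subinterval of $[t,s)$ is one obtained by repeated halving.

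\begin{lemma}\label{L_sample}
Let $t<s$ and $\eps>0$. To each $i\in\mathcal I[t,s]$ one can assign stopping times $t=\theta_0\le\theta_1\le\dots\le s$ and an $\rI_0$-valued control $\bar\imath$, constant on each $[\theta_j,\theta_{j+1})$, with the following properties.
\begin{enumerate}[(i)]
\item Almost surely $\theta_j=s$ for large $j$, and each nonempty $[\theta_j,\theta_{j+1})$ is dyadic.
\item $\theta_{j+1}$ and $\bar\imath_{\theta_j}$ are measurable functions of the path of $i$ on $[t,\theta_j]$.
\item $\int_t^s\min\{1,\dist(i_r,\bar\imath_r)\}\dd r\le\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\eta$ be a negative integer power of $2$ with $5\eta(s-t)\le\eps$. Put $\tau_0=t$ and $\tau_{\ell+1}=\inf\{r>\tau_\ell:\dist(i_r,i_{\tau_\ell})>\eta\}$. Since $i$ is c\`adl\`ag, the number $N(r)$ of $\ell\ge1$ with $\tau_\ell<r$ is finite for $r\le s$. As long as $\theta_j<s$, set
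\[
\theta_{j+1}=\theta_j+2^{-N(\theta_j)}\eta(s-t),
\]
and let $\bar\imath_{\theta_j}$ be the first point of $\rI_0$ within $\eta$ of $i_{\theta_j}$. The steps are nonincreasing dyadic fractions of $s-t$, and on each path they are bounded below. This gives (i) and (ii).

If $[\theta_j,\theta_{j+1})$ contains no $\tau_\ell$ with $\ell\ge1$, then $\dist(i,\bar\imath)\le3\eta$ on it. The other intervals have distinct values of $N(\theta_j)$, so their total length is at most $2\eta(s-t)$. This gives (iii).
\end{proof}

For $i\in\rI$, $t<s$ and a bounded $\psi$ on $E_s$ satisfying an estimate of the form \eqref{e_reg}, let
\[
S^i_{t,s}\psi(\xi)=\essinf_{u\in\mathcal R[t,s]}\Pi^{\xi,\kappa(u,i)}_{t,s}[\psi(\xi_s)],\qquad\xi\in E_t.
\]
This is the value of a game with $\rI=\{i\}$, so Proposition \ref{P_det} applies to it. We need a class of equicontinuous functionals that these operators preserve. Let $A(t)$ solve $-A'=C_1A+L+1$ with $A(T)=L+1$, where $C_1$ is fixed in the next proof. Let $\cL_t$ be the set of bounded $\psi$ on $E_t$ such that
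\[
\psi(\xi)-\psi(\xi')\le A(t)\,\Upsilon\bigl(\|a-a'\|_\infty\vee\omega(\|c-c'\|_1),\ a_t-a'_t\bigr)^{1/2}\qquad\text{for all }\xi,\xi'\in E_t.
\]
Note that $m\in\cL_T$.

\begin{lemma}\label{L_class}
$S^i_{t,s}$ maps $\cL_s$ into $\cL_t$.
\end{lemma}

\begin{proof}
Run \eqref{e_sde} from $\xi\ne\xi'$ with the same process $k$. Put
\[
\mu_r=\max_{[0,r]}|x-x'|\vee\omega(\|c-c'\|_1)>0,\qquad \Upsilon_r=\Upsilon(\mu_r,x_r-x'_r).
\]
The coefficients along the two trajectories differ by at most $(L+1)\mu_r$. Let $\Phi$ be given by Lemma \ref{L_est}(i) for the two BSDEs. By \eqref{e_gauge}, the drift of $\Phi_r\Upsilon_r$ is at most $C\Phi_r\Upsilon_r$. Hence
\[
\E_t[\Phi_r\Upsilon_r^{1/2}]\le(\E_t\Phi_r)^{1/2}(\E_t[\Phi_r\Upsilon_r])^{1/2}\le e^{C_1(r-t)}\Upsilon_t^{1/2},
\]
where $C_1$ depends only on $L$ and the dimensions. For $\psi\in\cL_s$, the two costs therefore differ by at most
\[
\Bigl(A(s)e^{C_1(s-t)}+(L+1)\int_t^se^{C_1(r-t)}\dd r\Bigr)\Upsilon_t^{1/2}=A(t)\Upsilon_t^{1/2}.\qedhere
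\]
\end{proof}

\begin{proposition}\label{P_min}
Let $\bW$ be a bounded functional on $E$ with $\bW\ge m$ on $E_T$. Suppose that, for all $i\in\rI$, $t<s$ and $\psi\in\cL_s$,
\begin{equation}\label{e_superopt}
\psi\le\bW\text{ on }E_s\quad\Longrightarrow\quad S^i_{t,s}\psi\le\bW\text{ on }E_t .
\end{equation}
Then $\bG\le\bW$.
\end{proposition}

\begin{proof}
On each $E_t$, let $G$ be the supremum of the members of $\cL_t$ that lie below $\bW$. Then $G|_{E_t}\in\cL_t$, $\inf\bW\le G\le\bW$, and $G\ge m$ on $E_T$. Lemma \ref{L_class} and \eqref{e_superopt} give
\begin{equation}\label{e_stable}
S^i_{r,r'}G\le G\quad\text{on }E_r,\qquad r<r',\ i\in\rI.
\end{equation}
Fix $\xi\in E_t$ with $t<T$, and $\eps>0$. Consider an integer $j\ge0$, a dyadic interval $[r,r')\subset[t,T)$ and a point $i\in\rI_0$. By \eqref{e_stable} and Lemma \ref{L_est}(ii), there are a countable Borel partition of $E_r$ and, for each cell, a control $u\in\mathcal R[r,r']$ such that
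\begin{equation}\label{e_piece}
\Pi_{r,r'}^{\xi',\kappa(u,i)}[G(\xi'_{r'})]\le G(\xi')+2^{-j}\eps
\end{equation}
for all $\cF_r$-measurable $\xi'$ in that cell. Fix these countably many controls.

Given $i\in\mathcal I[t,T]$, take $\theta_j$ and $\bar\imath$ from Lemma \ref{L_sample}. We define by recursion a response $u=\alpha(i)$ and a guide $\bar\xi_r$, which solves \eqref{e_sde} from $\xi$ with the outcome $\bar k=\kappa(u,\bar\imath)$. On $[\theta_j,\theta_{j+1})$, use the control attached to $j$, to this interval, to $\bar\imath_{\theta_j}$, and to the cell that contains $\bar\xi_{\theta_j}$. The response is adapted. It is c\`adl\`ag because each path has finitely many pieces. If $i=i'$ on $[t,\tau)$, induction on $j$ and Lemma \ref{L_sample}(ii) show that the same choice is made for both controls whenever $\theta_j<\tau$. Hence $\alpha\in\mathcal A[t,T]$.

By \eqref{e_piece} and Lemma \ref{L_est}(i), $\Pi^{\xi,\bar k}_{t,\theta_j}[G(\bar\xi_{\theta_j})]\le G(\xi)+C\eps$ for all $j$. Since $\theta_j=T$ eventually and $G$ is bounded, letting $j\to\infty$ gives $J(\xi;\bar k)\le G(\xi)+C\eps$. The true outcome $k=\kappa(u,i)$ satisfies $\int_t^T|k_r-\bar k_r|\dd r\le\eps$. Therefore $J(\xi;k)\le G(\xi)+C\eps+\varpi(\eps)$ for every $i$, and so $\bG\le G\le\bW$.
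\end{proof}

\section{State and Control Path-Dependent HJI Equations and Extremal Viscosity Solutions}\label{S5}

Define the Hamiltonian
\[
\cH(\xi,k,y,p,P)=\langle f(\xi,k),p\rangle+\tfrac12\Tr\bigl(\sigma\sigma^\top(\xi,k)P\bigr)+l\bigl(\xi,k,y,\sigma^\top(\xi,k)p\bigr).
\]
The lower and upper PHJI equations of \cite{Moon} are
\begin{align}
\sup_{v\in\rV}\inf_{u\in\rU}\bigl\{\partial_t\bW(\xi,(u,v))+\cH(\xi,(u,v),\bW,\partial_x\bW,\partial_{xx}\bW)\bigr\}&=0,\label{e_low}\\
\inf_{u\in\rU}\sup_{v\in\rV}\bigl\{\partial_t\bW(\xi,(u,v))+\cH(\xi,(u,v),\bW,\partial_x\bW,\partial_{xx}\bW)\bigr\}&=0,\label{e_up}
\end{align}
for $t<T$, with the terminal condition $\bW=m$ on $E_T$.

\begin{definition}\label{D_visc}
A bounded upper semicontinuous $\bW:E\to\R$ is a \emph{viscosity sub-solution} of \eqref{e_low} if $\bW\le m$ on $E_T$ and the following holds. Whenever $t<s$, $\phi\in\cC^{1,2}[t,s]$, and $\bW-\phi$ has a local maximum over $E[t,s]$ at $\xi\in E_t$, the function
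\begin{equation}\label{e_F}
F(k)=\partial_t\phi(\xi,k)+\cH\bigl(\xi,k,\bW(\xi),\partial_x\phi(\xi),\partial_{xx}\phi(\xi)\bigr)
\end{equation}
satisfies $\sup_v\inf_uF(u,v)\ge0$. A \emph{viscosity super-solution} is bounded and lower semicontinuous, satisfies $\bW\ge m$ on $E_T$, and has $\sup_v\inf_uF\le0$ at such local minima. A \emph{viscosity solution} is both. For \eqref{e_up}, replace $\sup_v\inf_u$ by $\inf_u\sup_v$.
\end{definition}

The following example explains why we do not work under the hypothesis of \cite{Moon}.

\begin{example}\label{Ex}
Let $\rU=\rV=\{0,1\}$ and $f=\sigma=m=0$. For c\`adl\`ag paths $Z,W$ on $[0,t]$, let $l=1$ if $W$ has a jump and $Z$ has no jump strictly after the last jump of $W$. Otherwise let $l=0$. This cost is invariant under flat extension. If two $\{0,1\}$-valued paths are at distance less than $1$ in the metric $d_\infty$ of \cite{Moon}, then one is a flat extension of the other. Hence \cite[Assumption 1]{Moon} holds.

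Let $\tau_0=t$, and let $\tau_1<\tau_2<\cdots$ be the jump times of $v$ after $t$. Player 1 can switch action at each of the times $\tau_j+2^{-j}\eps$. This strategy costs at most $2\eps$, so $\bL\equiv0$. At any time $t\in(0,T)$, however, the choice $v\ne w_{t-}$ gives $l=1$ for both values of $u$. The left side of the lower equation, evaluated at the smooth functional $\bL$, thus equals $1$ at all these times. Testing with $\phi=0$ shows that $\bL$ is not a super-solution in the sense of \cite[Definition 5.1]{Moon}.
\end{example}

We now state the main theorem. Recall that sub- and super-solutions are bounded by definition.

\begin{theorem}\label{T_main}
Let Assumption \ref{A1} hold.
\begin{enumerate}[(i)]
\item $\bL$ and $\bL^\sharp$ are uniformly continuous viscosity solutions of \eqref{e_low}. Every viscosity super-solution of \eqref{e_low} is at least $\bL$, and every viscosity sub-solution is at most $\bL^\sharp$.
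\item $\bU^\flat$ and $\bU$ are uniformly continuous viscosity solutions of \eqref{e_up}. Every viscosity super-solution of \eqref{e_up} is at least $\bU^\flat$, and every viscosity sub-solution is at most $\bU$.
\end{enumerate}
\end{theorem}

For the proof we return to an arbitrary game form. Its equation is
\begin{equation}\label{e_gen}
\sup_{i\in\rI}\ \min_{k\in K_i}\bigl\{\partial_t\bW(\xi,k)+\cH(\xi,k,\bW,\partial_x\bW,\partial_{xx}\bW)\bigr\}=0,\qquad K_i=\overline{\kappa(\rR,i)},
\end{equation}
with $\bW=m$ on $E_T$, understood as in Definition \ref{D_visc}. We need two lemmas.

\begin{lemma}\label{L_exp}
Let $\xi\in E_t$ and $\phi\in\cC^{1,2}[t,s]$, and define $F$ by \eqref{e_F} with $\bW=\phi$. Let $k$ be an outcome process, and let $\zeta$ be $\cF_{t+\delta}$-measurable with $|\zeta|\le C_0$. Suppose that $\zeta\le\phi(\xi_{t+\delta})$ on the event $\{\max_{[t,t+\delta]}|x-a_t|<\delta^{1/4}\}$. Then
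\[
\Pi^{\xi,k}_{t,t+\delta}[\zeta]\le\phi(\xi)+\E_t\int_t^{t+\delta}F(k_r)\dd r+o(\delta),
\]
where $o(\delta)$ is deterministic and independent of $k$ and $\zeta$. The same holds with the inequalities in the hypothesis and the conclusion reversed.
\end{lemma}

\begin{proof}
Let $\tau$ be the first time at which $|x_r-a_t|=\delta^{1/4}$, capped at $t+\delta$. By the sixteenth moment estimate, the event in the statement fails with conditional probability at most $C\delta^4$. Apply Lemma \ref{L_est}(i) with $y'_r=\phi(\xi_{r\wedge\tau})$, whose driver is given by the It\^o formula. The difference of the drivers is $F(k_r)+o(1)$ before $\tau$, uniformly, and is bounded after $\tau$. The terminal term is at most $C\delta^2$. Since $\E_t|\Phi_r-1|\le C\delta^{1/2}$, the claim follows.
\end{proof}

\begin{lemma}\label{L_key}
Every viscosity super-solution $\bW$ of \eqref{e_gen} satisfies \eqref{e_superopt}.
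\end{lemma}

\begin{proof}
Fix $i\in\rI$, $t_0<t_1$, $\bar\xi\in E_{t_0}$, and $\psi\in\cL_{t_1}$ with $\psi\le\bW$ on $E_{t_1}$.

\smallskip
\emph{Step 1: A penalized control problem.}
Let $M\ge1$. A single minimizing player chooses $\hat k=(k,\beta,\Sigma)$, with $k\in K$, a vector $|\beta|\le L$ and a matrix $|\Sigma|\le L$. The state follows $\mathrm dx=\beta\dd r+\Sigma\dd B$. The terminal cost at $t_1$ is $\psi$, and the driver is
\[
l^M(\xi,\hat k,y,q)=l(\xi,k,y,q)+Me(\xi,\hat k),\qquad e(\xi,\hat k)=\dist(k,K_i)+|\beta-f(\xi,k)|+|\Sigma-\sigma(\xi,k)|.
\]
The value $\bV^M$ does not depend on the history of $(\beta,\Sigma)$, so it is a functional on $E[t_0,t_1]$. We claim that
\begin{equation}\label{e_M}
\liminf_{M\to\infty}\bV^M(\bar\xi)\ge S^i_{t_0,t_1}\psi(\bar\xi).
\end{equation}
We need only consider those $M$ for which $\bV^M(\bar\xi)$ is less than the right side. Take a $1/M$-optimal control, and write $e_r=e(\xi_r,\hat k_r)$. Comparing its cost with and without the penalty, Lemma \ref{L_est}(i) gives $M\E_{t_0}\int\Phi_re_r\dd r\le C$. Since $e$ is bounded and $\E_{t_0}[1/\Phi_r]\le C$, the Cauchy--Schwarz inequality gives $\E_{t_0}\int e_r\dd r\le CM^{-1/2}$.

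Choose a progressive process $u$ with finitely many values in $\rR$ such that $|k_r-\kappa(u_r,i)|\le e_r+1/M$. By Lemma \ref{L_est}(ii) and (iii), the unpenalized cost differs from $\Pi^{\bar\xi,\kappa(u,i)}_{t_0,t_1}[\psi(\xi_{t_1})]$ by at most $\varpi(1/M)$. The latter is at least $S^i_{t_0,t_1}\psi(\bar\xi)$, because $u$ is a limit in measure of adapted step processes with the same finite set of values. This proves \eqref{e_M}.

Now take a uniform grid $\pi$ from $s_0=t_0$ to $s_N=t_1$, and put $\xi^\pi=(t,a^\pi,c)$. Let $\bV$ be the value of the same problem with driver $\hat l(\xi,\cdot)=l^M(\xi^\pi,\cdot)$ and terminal cost $\psi(\xi^\pi)$. These data satisfy Assumption \ref{A1} piecewise. There is $C_M$, independent of $h$, such that
\begin{equation}\label{e_CM}
|\hat l-l^M|\le C_M\|a-a^\pi\|_\infty,\qquad|\psi(\xi^\pi)-\psi(\xi)|\le C_M\|a-a^\pi\|_\infty .
\end{equation}
By \eqref{e_grid}, $\bV(\bar\xi)\to\bV^M(\bar\xi)$ as $h\to0$. It therefore suffices to prove
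\begin{equation}\label{e_goal}
\bV(\bar\xi)\le\bW(\bar\xi)+C\,C_Mh^{1/4}
\end{equation}
with $C$ independent of $h$.

\smallskip
\emph{Step 2: A barrier.}
Let $L_1$ be a Lipschitz constant of $\cH$ in $(y,p,P)$. On $E[s_j,s_{j+1}]$, put $Q_j=Q(\mu_j(a),a_t-a_{s_j})$ and
\[
\Theta_j=h^{1/4}+h^{-3/4}\Bigl[\sum_{\ell<j}\mu_\ell(a)^4+e^{\Lambda(s_{j+1}-t)/h}(Q_j+h^2)+(N-1-j)e^\Lambda h^2\Bigr].
\]
Then $\Theta_j\in\cC^{1,2}[s_j,s_{j+1}]$. We have $h(\mu^2+\mu^3)\le2(\mu^4+h^2)$ and $\mu\le h^{1/4}+h^{-3/4}\mu^4$ for $\mu\geq0$. By \eqref{e_gauge} and \eqref{e_grid}, we can thus fix $\Lambda$, independently of $h$, so that
\begin{equation}\label{e_Theta}
\partial_t\Theta_j+L_1(|\partial_x\Theta_j|+|\partial_{xx}\Theta_j|)\le0,\qquad\|a-a^\pi\|_\infty\le2\Theta_j .
\end{equation}
Moreover, $\Theta_j\ge\Theta_{j+1}$ on $E_{s_{j+1}}$, and $\Theta_0(\bar\xi)\le(1+Te^\Lambda)h^{1/4}$. Write $\mathsf e(t)=e^{(L_1+1)(t_1-t)}$. We shall prove, by backward induction on $j$, that
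\begin{equation}\label{e_ind}
\bV-\bW\le2C_M\,\mathsf e(t)\,\Theta_j\qquad\text{on }E[s_j,s_{j+1}].
\end{equation}
For $j=0$ this gives \eqref{e_goal}.

Inequality \eqref{e_ind} holds on $E_{s_{j+1}}$. For $j=N-1$ this follows from \eqref{e_CM} and $\psi\le\bW$, and otherwise from the induction hypothesis. Suppose that it fails somewhere in $E[s_j,s_{j+1}]$. From now on all positions lie in this strip. Put
\[
\lambda=\sup\bigl\{(\bV-\bW)/\mathsf e(t)-2C_M\Theta_j\bigr\}>0,\qquad\Psi=\mathsf e(t)(2C_M\Theta_j+\lambda).
\]
Then
\begin{gather}
\sup(\bV-\bW-\Psi)=0,\qquad\bV-\bW-\Psi\le-\lambda\quad\text{on }E_{s_{j+1}},\label{e_sup}\\
\partial_t\Psi+L_1(\Psi+|\partial_x\Psi|+|\partial_{xx}\Psi|)\le-\Psi\le-\lambda-C_M\|a-a^\pi\|_\infty .\label{e_Psi}
\end{gather}
In the remaining steps $M$ and $h$ are fixed, and $C$ and $\varpi$ may depend on them.

\smallskip
\emph{Step 3: A finite-dimensional inequality.}
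For $t>s_j$, the value $\bV(\xi)$ depends on $a$ only through $a|_{[0,s_j]}$ and $a_t$. Hence $\bV(\xi)=Y(\xi,a_t)$, where $Y(\xi,x)$ does not depend on the state path after $s_j$. To compare $Y(\xi,x)$ and $Y(\xi',x')$ for $s_j<t\le t'$, use state paths that move linearly on $[s_j,t]$ to $x$ and $x'$, and then stay constant. Proposition \ref{P_det} and Theorem \ref{T_dpp} show that $Y$ is bounded, Lipschitz in $x$, and uniformly continuous in $(\xi,x)$ with a modulus $\varpi$. It extends to $t=s_j$ with the same properties, and $\bV(\xi)=Y(\xi,a_t)$ still holds there.

Fix $\xi$ and a constant $\hat k=(k,\beta,\Sigma)$. Suppose that a smooth function $g$ touches $(s,x)\mapsto Y(\xi^k_s,x)$ from above at a point with $t<s<s_{j+1}$. Use the constant control $\hat k$ in \eqref{e_dpp} and apply Lemma \ref{L_exp}. At that point we obtain
\begin{equation}\label{e_Y}
\partial_sg+\langle\beta,Dg\rangle+\tfrac12\Tr(\Sigma\Sigma^\top D^2g)+\hat l\bigl(\xi^k_s,\hat k,Y(\xi^k_s,x),\Sigma^\top Dg\bigr)\ge0 .
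\end{equation}
The coefficients of this inequality do not depend on $x$.

\smallskip
\emph{Step 4: Linearization and smoothing.}
For small $\eps>0$, let
\[
Y_\eps(\xi,x)=\max_{x'\in\R^n}\bigl\{Y(\xi,x+x')-|x'|^2/(2\eps)\bigr\}.
\]
The maximizers satisfy $|x'|\le C\eps$, and $0\le Y_\eps-Y\le C\eps$. The function $Y_\eps$ has the same modulus and Lipschitz constant as $Y$. Also, $Y_\eps+|x|^2/(2\eps)$ is convex in $x$, and $(Y_\eps)_\eps=Y_{2\eps}$.

Choose $\eta>0$ so that $9\varpi(2\eta)\le\eps^3$, and so that $\hat l$ varies by at most $\eps$ between positions at distance at most $\eta$ with times in $[s_j,s_{j+1})$. Then choose $\delta\in(0,\eps^2]$ with $3\delta^{1/4}<\eta/2$. Let $\xi^0$ be a $\delta/2$-maximizer of $Y_{2\eps}(\xi,a_t)-\bW(\xi)-\Psi(\xi)$, and let $x^0$ be its current state. By \eqref{e_sup}, $t^0<s_{j+1}$ if $\eps$ is small. Let $\bar x$ attain the maximum that defines $(Y_\eps)_\eps(\xi^0,x^0)$, and put
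\[
\tilde Y(\xi,x)=Y_\eps(\xi,x+\bar x)-|\bar x|^2/(2\eps),\qquad p^0=\bar x/\eps .
\]
Then $|\tilde Y-Y|\le C\eps$, and $\tilde Y\le Y_{2\eps}$ with equality at $(\xi^0,x^0)$. Maximality of $\bar x$ gives
\[
\tilde Y(\xi^0,x^0+x')\le\tilde Y(\xi^0,x^0)+\langle p^0,x'\rangle+|x'|^2/(2\eps)\qquad\text{for all }x'.
\]

Let $\mathcal N$ be the set of $(\xi,x)$ with $d(\xi,\xi^0)<\eta$ and $|x-x^0|<\eta$. Suppose that $p=D\tilde Y(\xi,x)$ exists at a point of $\mathcal N$. Semiconvexity bounds $\tilde Y(\xi,x+x')-\tilde Y(\xi,x)$ below by $\langle p,x'\rangle-|x'|^2/(2\eps)$. Together with the last display, this gives
\[
\langle p-p^0,x'\rangle\le|x'|^2/\eps+2\varpi(2\eta)\qquad\text{for all }x'.
\]
Taking $|x'|^2=\eps\varpi(2\eta)$, we find that
\begin{equation}\label{e_grad}
|D\tilde Y-p^0|\le\eps\qquad\text{at all points of $\mathcal N$ where $D\tilde Y$ exists.}
\end{equation}

Suppose now that a smooth $g$ touches $(s,x)\mapsto\tilde Y(\xi^k_s,x)$ from above, with $t<s<s_{j+1}$ and $(\xi^k_s,x)\in\mathcal N$. By semiconvexity, $D\tilde Y=Dg$ exists there. A translate of $g$, plus a constant, touches $Y$ from above at a point within $C\eps$ of $x$. So \eqref{e_Y} and \eqref{e_grad} yield
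\begin{equation}\label{e_lin}
\partial_sg+\langle\beta,Dg\rangle+\tfrac12\Tr(\Sigma\Sigma^\top D^2g)+b(\hat k)\ge0,\qquad b(\hat k)=\hat l\bigl(\xi^0,\hat k,\bV(\xi^0),\Sigma^\top p^0\bigr)+C\eps .
\end{equation}
This inequality is linear and degenerate elliptic, with constant coefficients. A continuous viscosity sub-solution of such an inequality satisfies it in the sense of distributions \cite{Ishii}.

Let $\hat Y$ be a mollification of $\tilde Y$ in $x$ alone. Take its radius less than $\eta/2$, and so small that $|\hat Y-\tilde Y|\le\delta/4$. Then $\hat Y$, $D\hat Y$ and $D^2\hat Y$ are continuous in $(\xi,x)$. Mollifying \eqref{e_lin} and integrating in time, we get
\begin{equation}\label{e_int}
\hat Y(\xi^k_s,x)\ge\hat Y(\xi,x)-\int_t^s\Bigl[\langle\beta,D\hat Y(\xi^k_r,x)\rangle+\tfrac12\Tr\bigl(\Sigma\Sigma^\top D^2\hat Y(\xi^k_r,x)\bigr)+b(\hat k)\Bigr]\dd r
\end{equation}
for every $\hat k$, provided that $t\le s<s_{j+1}$, $d(\xi,\xi^0)+s-t<\eta$ and $|x-x^0|<\eta/2$.

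\smallskip
\emph{Step 5: The contradiction.}
The position $\xi^0$ is a $\delta$-maximizer of the upper semicontinuous functional $\hat Y(\xi,a_t)-\bW-\Psi$. Lemma \ref{L_var} gives $\xi^*$ and $\chi$, with $d(\xi^*,\xi^0)<\eta/2$. The value of the functional at $\xi^*$ lies in $[-\delta,C\eps]$. By \eqref{e_sup}, for small $\eps$,
\begin{equation}\label{e_star}
t^*<s_{j+1},\qquad|\bW(\xi^*)-\bV(\xi^0)|\le\Psi(\xi^*)+C\eps .
\end{equation}
The derivatives of $\chi$ at $\xi^*$ are bounded by $C\eps$. Let $x^*$ be the current state of $\xi^*$, and put $p^*=D\hat Y(\xi^*,x^*)$ and $P^*=D^2\hat Y(\xi^*,x^*)$. By \eqref{e_grad}, $|p^*-p^0|\le\eps$.

For $k\in K$, take $\hat k=(k,f(\xi^*,k),\sigma(\xi^*,k))$ and define the continuous function
\[
\vartheta(k)=-\langle f(\xi^*,k),p^*\rangle-\tfrac12\Tr\bigl(\sigma\sigma^\top(\xi^*,k)P^*\bigr)-b(\hat k)-\eps .
\]
By \eqref{e_int}, $\hat Y(\xi^k_s,x)\ge\hat Y(\xi,x)+(s-t)\vartheta(k)$ for all $k$ and all $(\xi,s,x)$ close to $(\xi^*,t^*,x^*)$ with $s\ge t$. Since $\hat Y$ does not depend on the state path after $s_j$, we can iterate this inequality along a history that is a step function after $t^*$. Such histories are dense in $L^1$. Therefore, for all $\xi$ close to $\xi^*$ with $t\ge t^*$,
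\[
\hat Y(\xi,a_t)\ge\phi_0(\xi):=\hat Y(\xi|_{t^*},a_t)+\int_{t^*}^t\vartheta(c_r)\dd r,
\]
with equality at $\xi^*$. Thus $\phi=\phi_0-\Psi-\chi$ belongs to $\cC^{1,2}[t^*,s_{j+1}]$, and $\bW-\phi$ has a local minimum at $\xi^*$. Since $\bW$ is a super-solution, there is $k\in K_i$ such that, at $\xi^*$,
\begin{align*}
0&\ge\vartheta(k)-\partial_t(\Psi+\chi)+\cH\bigl(\xi^*,k,\bW(\xi^*),p^*-\partial_x(\Psi+\chi),P^*-\partial_{xx}(\Psi+\chi)\bigr)\\
&\ge\vartheta(k)+\cH(\xi^*,k,\bV(\xi^0),p^*,P^*)+\lambda+C_M\|a^*-(a^*)^\pi\|_\infty-C\eps .
\end{align*}
The second inequality uses \eqref{e_Psi} and \eqref{e_star}. Since $k\in K_i$, we have $e(\xi^*,\hat k)=0$. The choice of $\eta$ and \eqref{e_CM} then give
\[
b(\hat k)\le l\bigl(\xi^*,k,\bV(\xi^0),\sigma^\top(\xi^*,k)p^*\bigr)+C_M\|a^*-(a^*)^\pi\|_\infty+C\eps .
\]
Combining the last two displays, we get $\lambda\le C\eps$, with $C$ independent of $\eps$. This is false for small $\eps$. Hence \eqref{e_ind} holds, and the lemma is proved.
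\end{proof}

\begin{proof}[Proof of Theorem \ref{T_main}]
We show that, for any game form, $\bG$ is a solution of \eqref{e_gen} and its smallest super-solution. By Section \ref{S4}, $\bG$ is bounded and uniformly continuous, and $\bG=m$ on $E_T$. By Lemma \ref{L_key} and Proposition \ref{P_min}, every super-solution is at least $\bG$.

Suppose that $\bG-\phi$ has a local minimum at $\xi\in E_t$. Adding a constant to $\phi$, we may assume $\bG(\xi)=\phi(\xi)$. Let the initiator use a constant $i$ in \eqref{e_dpp} with $s=t+\delta$. Lemma \ref{L_exp} gives $0\ge\delta\min_{K_i}F+o(\delta)$. Hence $\sup_i\min_{K_i}F\le0$.

Suppose instead that $\bG-\phi$ has a local maximum, equal to $0$, at $\xi$. Let $\lambda>\sup_i\min_{K_i}F$. For each $i\in\rI_0$, choose $u(i)\in\rR$ with $F(\kappa(u(i),i))<\lambda$. Apply Lemma \ref{L_sample} on $[t,t+\delta]$ with $\eps=\delta^2$, and use the strategy $\alpha(i)=u(\bar\imath)$. Since $F$ is uniformly continuous, $\int_t^{t+\delta}F(\kappa(\alpha(i)_r,i_r))\dd r\le\lambda\delta+o(\delta)$, uniformly in $i$. Then \eqref{e_dpp} and Lemma \ref{L_exp} give $\lambda\ge0$. Hence $\sup_i\min_{K_i}F\ge0$, and $\bG$ is a solution.

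By the change of signs described after \eqref{e_G}, the value for a maximizing responder is a solution, and the largest sub-solution, of the equation with $\inf_i\max_{K_i}$ in place of $\sup_i\min_{K_i}$. For $\bL$ and $\bU$ the resulting equations are \eqref{e_low} and \eqref{e_up}. Since $F$ is continuous on $K$, \eqref{e_rules} shows that the equation of $\bL^\sharp$ is also \eqref{e_low}. In the same way, the equation of $\bU^\flat$ is \eqref{e_up}.
\end{proof}

\section{Uniqueness, Nonuniqueness and the Game Value}\label{S6}

We say that \emph{comparison} holds for an equation if every viscosity sub-solution lies below every viscosity super-solution. By Theorem \ref{T_main}, comparison for \eqref{e_low}, uniqueness of its viscosity solution, and the identity $\bL=\bL^\sharp$ are equivalent. The same is true of \eqref{e_up} and $\bU^\flat=\bU$. Moreover, a sub-solution of \eqref{e_low} is a sub-solution of \eqref{e_up}, and a super-solution of \eqref{e_up} is a super-solution of \eqref{e_low}. Therefore
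\begin{equation}\label{e_chain}
\bL\le\bL^\sharp\le\bU,\qquad\bL\le\bU^\flat\le\bU .
\end{equation}

For histories $c,c'$ on $[0,t]$, let
\[
\rho(c,c')=\sup\Bigl\{\Bigl|\int_0^s\bigl(\vartheta(c_r)-\vartheta(c'_r)\bigr)\dd r\Bigr|:\ s\le t,\ \vartheta\text{ is $1$-Lipschitz on }K\Bigr\}.
\]
This distance metrizes convergence in the sense of relaxed controls.

\begin{assumption}\label{A2}
For each $a\in C([0,T],\R^n)$, the quantity
\[
\omega_a(\eta)=\sup\bigl|g((t,a|_{[0,t]},c),k)-g((t,a|_{[0,t]},c'),k)\bigr|
\]
tends to $0$ as $\eta\downarrow0$. The supremum is over all $g$ in Assumption \ref{A1}, all $t$ and $k$, and all $c,c'$ with $\rho(c,c')\le\eta$.
\end{assumption}

For example, let the data be bounded Lipschitz functions of $(t,a,k,y,q)$ and of finitely many integrals $\int_0^t\mathsf k(t-r)\mathsf g(a_r,c_r)\dd r$, with $\mathsf k$ integrable and $\mathsf g$ bounded and Lipschitz. Approximating $\mathsf k$ and $a$ by step functions shows that both assumptions hold.

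\begin{theorem}\label{T_unique}
Let Assumption \ref{A1} hold, together with one of the following conditions:
\begin{enumerate}[(a)]
\item $\bL=\bU$ on $E$, which is the case if $\rU$ or $\rV$ is a single point;
\item Assumption \ref{A2}.
\end{enumerate}
Then comparison holds for \eqref{e_low} and for \eqref{e_up}. In particular, $\bL$ and $\bU$ are their unique viscosity solutions.
\end{theorem}

\begin{proof}
Case (a) follows from \eqref{e_chain}. In case (b), we prove $\bL(\bar\xi)=\bL^\sharp(\bar\xi)$ for a given $\bar\xi\in E_{t_0}$, $t_0<T$. The upper equation is symmetric. As in \cite{FZ}, we reduce to Markovian games. Take a uniform grid $\pi$ from $s_0=t_0$ to $s_N=T$, with mesh $h$.

Let $k^1,\dots,k^\nu$ be a maximal set in $K$ with mutual distances at least $h$. The functions
\[
\chi_\ell(k)=(h-|k-k^\ell|)^+\Big/\sum_{\ell'}(h-|k-k^{\ell'}|)^+
\]
form a Lipschitz partition of unity on $K$ with $\chi_\ell(k^\ell)=1$. For $\xi\in E_{s_j}$, let $\tilde\xi=(s_j,a^\pi,\tilde c)$, where $\tilde c=c$ on $[0,t_0]$. On each grid cell, $\tilde c$ takes the values $k^1,\dots,k^\nu$ in turn, and the time spent at $k^\ell$ is the integral of $\chi_\ell(c_r)$ over that cell. The map $\xi\mapsto\tilde\xi$ is Lipschitz and idempotent. For a $1$-Lipschitz $\vartheta$, the integrals of $\vartheta(c_r)$ and $\vartheta(\tilde c_r)$ over a full cell differ by at most $h^2$. Hence $\rho(c,\tilde c)\le(T+1)h$.

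Define new data by evaluating $f,\sigma,l$ at $\widetilde{\xi|_{s_j}}$ when $t\in[s_j,s_{j+1})$, and $m$ at $\tilde\xi$. They satisfy Assumption \ref{A1} piecewise. Denote the corresponding values by $\bL_h$ and $\bL^\sharp_h$. Along any trajectory $x$ of the new system from $\bar\xi$, the new and old data differ by at most
\[
3L\max_j\mu_j(x)+\omega(h)+\omega_x((T+1)h).
\]
The function $a\mapsto\omega_a(\eta)$ is bounded and $2L$-Lipschitz, so it tends to $0$ uniformly on compact sets as $\eta\downarrow0$. The conditional laws of $x$ given $\cF_{t_0}$ are uniformly tight, since the coefficients are bounded. By \eqref{e_grid} and Lemma \ref{L_est}(iii), the costs converge uniformly over all outcome processes. Thus $\bL_h(\bar\xi)\to\bL(\bar\xi)$ and $\bL^\sharp_h(\bar\xi)\to\bL^\sharp(\bar\xi)$.

It remains to show that $\bL_h=\bL_h^\sharp$ on each $E_{s_j}$. This is clear for $j=N$. Assume it for $j+1$, and fix $\xi'\in E_{s_j}$. At a position $\xi\in E_{s_{j+1}}$, the common value is the same as at $\tilde\xi$. When $\xi|_{s_j}=\xi'$, it is therefore a bounded uniformly continuous function of $a_{s_{j+1}}$ and of $\bigl(\int_{s_j}^{s_{j+1}}\chi_\ell(c_r)\dd r\bigr)_{\ell\le\nu}$. By \eqref{e_dpp}, $\bL_h(\xi')$ and $\bL^\sharp_h(\xi')$ are thus the values $\bL$ and $\bL^\sharp$ of one Markovian game on $[s_j,s_{j+1}]$. Its state lies in $\R^{n+\nu}$, the last $\nu$ components have drift $(\chi_\ell(k))_\ell$, and its coefficients do not depend on time or state.

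By uniform approximation, we may assume that the terminal cost of this game is bounded and Lipschitz on $\R^{n+\nu}$. Both values are functions of time and current state. By Theorem \ref{T_main}, they are bounded continuous viscosity solutions, in the usual sense, of the same finite-dimensional Isaacs equation. A Markovian Isaacs equation with compact action sets and continuous data that are Lipschitz in $(x,y,q)$ has at most one such solution \cite[Theorem 5.3]{BL}. This completes the induction.
\end{proof}

Uniqueness and the Isaacs condition for $\cH$ do not yield a value, because the time derivative also depends on $(u,v)$. For instance, let $\rU=\rV=\{0,1\}$, $f=\sigma=m=0$ and $l=\int_0^t|z_r-w_r|\dd r$. Assumption \ref{A2} holds, and $\cH$ does not depend on $(u,v)$. Yet the strategies $\alpha(v)=v$ and $\beta(u)=1-u$ show that $\bL=0$ and $\bU=T^2/2$ at time $0$. The next result excludes this coupling of the histories.

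\begin{proposition}
Let Assumption \ref{A1} hold, and let Assumption \ref{A2} hold with $\rho(z,z')+\rho(w,w')$ in place of $\rho(c,c')$. Suppose that, for fixed $(\xi,y,p,P)$, $\cH$ is the sum of a function of $u$ and a function of $v$. Then $\bL=\bU$.
\end{proposition}

\begin{proof}
Repeat the preceding proof for $\bL$ and $\bU$, replacing $z$ and $w$ separately by means of partitions of unity on $\rU$ and on $\rV$. Each added state component is then driven by only one player. The Hamiltonians of the Markovian games are again sums of a function of $u$ and a function of $v$, so their lower and upper equations coincide.
\end{proof}

Finally, we show that Assumption \ref{A1} alone does not give uniqueness.

\begin{theorem}\label{T_generic}
Suppose that $\rU$ and $\rV$ each have at least two points. Fix $f,\sigma,m$ as in Assumption \ref{A1}. Let $\mathfrak L$ be the space of running costs $l$ that satisfy Assumption \ref{A1} for some $L$ and $\omega$, with the supremum norm. Then the set of $l$ for which \eqref{e_low} has more than one viscosity solution is open and dense in $\mathfrak L$. The same holds for \eqref{e_up}.
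\end{theorem}

\begin{proof}
We treat \eqref{e_low}, and indicate the running cost by a subscript. The set in question is $\{l:\bL_l\ne\bL_l^\sharp\}$. By Lemma \ref{L_est}(i), replacing $l$ by $l'$ changes both values by at most $C\|l-l'\|_\infty$, where $C$ does not depend on $l'$. So the set is open.

For density, fix $u_+\ne u_-$ in $\rU$, $v_+\ne v_-$ in $\rV$, and $\delta\in(0,T/4]$. We define two sets of histories $c=(z,w)$ on $[0,\delta)$. In each case we require a finite partition into dyadic intervals such that, on every cell:
\begin{itemize}
\item for $\mathcal S_0$: $w$ is constant, $z=u_+$ on the left half, and $z=u_-$ on the right half;
\item for $\mathcal S_1$: $w=v_+$ on the left half, $w=v_-$ on the right half, and $z$ is constant on each half.
\end{itemize}
Let $c\in\mathcal S_0$ and $c'\in\mathcal S_1$. Dyadic intervals are nested or disjoint, so each cell $I$ of the common refinement of the two partitions is of one of two kinds.

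In the first case, $I$ is a cell of $c'$ contained in a cell of $c$. Then $w$ is constant on $I$, so $\int_I|w-w'|\dd r\ge|I|\,|v_+-v_-|/2$. In the second case, $I$ is a cell of $c$ contained in one half of a cell of $c'$. Then $z'$ is constant on $I$, so $\int_I|z-z'|\dd r\ge|I|\,|u_+-u_-|/2$. Hence $\|c-c'\|_1\ge\lambda_0\delta$ for a constant $\lambda_0>0$. The functional
\[
D(c)=\min\bigl\{1,\ \dist_{L^1}(c|_{[0,\delta)},\mathcal S_0)/(\lambda_0\delta)\bigr\}
\]
is Lipschitz in $L^1$. It equals $0$ on $\mathcal S_0$ and $1$ on $\mathcal S_1$.

The responder controls $D$. Apply Lemma \ref{L_sample} on $[0,\delta]$ with precision $\eta$. In the game $\bL$, let Player 1 play $u_+$ and $u_-$ on the two halves of each $[\theta_j,\theta_{j+1})$. Against every control, the resulting history is within $\eta$ of $\mathcal S_0$. In the game $\bL^\sharp$, let Player 2 play $v_+$ and $v_-$ on the two halves. Against every control, the resulting history is within $\eta$ of $\mathcal S_1$. Thus Player 1 can force $D$ arbitrarily close to $0$ in the first game, and Player 2 can force it arbitrarily close to $1$ in the second.

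Given $l\in\mathfrak L$ and $\eps>0$, put
\begin{equation}\label{e_pert}
l'=l+\eps\min\{1,(t-\delta)^+/\delta\}\,D(c),
\end{equation}
where the added term is $0$ for $t\le\delta$. Then $l'\in\mathfrak L$ and $\|l'-l\|_\infty\le\eps$. Since $e^{-LT}\le\E_t\Phi_r\le e^{LT}$, Lemma \ref{L_est}(i) gives, on $E_\delta$,
\[
\bL_{l'}\le\bL_l+\eps Te^{LT}D,\qquad\bL^\sharp_{l'}\ge\bL^\sharp_l+\tfrac12\eps Te^{-LT}D .
\]
Now use the two strategies above in the dynamic programming principle on $[0,\delta]$, where $l'=l$. Apply \eqref{e_time} and let $\eta\downarrow0$. On $E_0$ we obtain
\[
\bL_{l'}\le\bL_l+\varpi(\delta),\qquad\bL^\sharp_{l'}\ge\bL^\sharp_l+\tfrac12\eps Te^{-2LT}-\varpi(\delta),
\]
where the modulus $\varpi$ depends only on the unperturbed data. Since $\bL_l\le\bL^\sharp_l$, we have $\bL_{l'}<\bL^\sharp_{l'}$ on $E_0$ for small $\delta$.
\end{proof}

\begin{remark}
Take $f=\sigma=m=0$, and $l=0$, $\eps=1$ in \eqref{e_pert}. These data are Lipschitz for $d$, and they also satisfy \cite[Assumption 1]{Moon}. The lower equation has the two solutions $\bL$ and $\bL^\sharp$, which equal $0$ and $T-3\delta/2$ at time $0$. So nonuniqueness requires neither noise nor a state variable.
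\end{remark}

We close with three questions. The first is to find a condition on the data that is both necessary and sufficient for $\bL=\bL^\sharp$, and is easier to check than this identity. The second concerns games with merely progressive controls. Lemma \ref{L_sample} is not available for them, and we do not know which solution, if any, they select when uniqueness fails. The third is to find the equation that replaces \eqref{e_low} when, as in Example \ref{Ex}, a burst of control of arbitrarily short duration can have a lasting effect.

\begin{thebibliography}{99}

\bibitem{BL} R. Buckdahn and J. Li, \emph{Stochastic differential games and viscosity solutions of Hamilton--Jacobi--Bellman--Isaacs equations}, SIAM J. Control Optim., 47 (2008), 444--475.

\bibitem{CF} R. Cont and D.-A. Fourni\'e, \emph{Change of variable formulas for non-anticipative functionals on path space}, J. Funct. Anal., 259 (2010), 1043--1072.

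\bibitem{CGRR} A. Cosso, F. Gozzi, M. Rosestolato and F. Russo, \emph{Path-dependent Hamilton--Jacobi--Bellman equation: Uniqueness of Crandall--Lions viscosity solutions}, arXiv:2107.05959.

\bibitem{Dup} B. Dupire, \emph{Functional It\^o calculus}, Quant. Finance, 19 (2019), 721--729.

\bibitem{FS} W. H. Fleming and P. E. Souganidis, \emph{On the existence of value functions of two-player, zero-sum stochastic differential games}, Indiana Univ. Math. J., 38 (1989), 293--314.

\bibitem{Gom} M. I. Gomoyunov, \emph{Path-dependent Hamilton--Jacobi equations: Uniqueness results for viscosity solutions defined via families of compact sets}, arXiv:2604.25305.

\bibitem{Ishii} H. Ishii, \emph{On the equivalence of two notions of weak solutions, viscosity solutions and distribution solutions}, Funkcial. Ekvac., 38 (1995), 101--120.

\bibitem{KS} N. N. Krasovskii and A. I. Subbotin, \emph{Game-Theoretical Control Problems}, Springer, 1988.

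\bibitem{Kry} N. V. Krylov, \emph{On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients}, Probab. Theory Related Fields, 117 (2000), 1--16.

\bibitem{LL} J.-M. Lasry and P.-L. Lions, \emph{A remark on regularization in Hilbert spaces}, Israel J. Math., 55 (1986), 257--266.

\bibitem{Moon} J. Moon, \emph{State and control path-dependent stochastic zero-sum differential games: Viscosity solutions of path-dependent Hamilton--Jacobi--Isaacs equations}, arXiv:1911.00315. (All references are to the arXiv version.)

\bibitem{PZ} T. Pham and J. Zhang, \emph{Two person zero-sum game in weak formulation and path dependent Bellman--Isaacs equation}, SIAM J. Control Optim., 52 (2014), 2090--2121.

\bibitem{PTZ} D. Possama\"i, N. Touzi and J. Zhang, \emph{Zero-sum path-dependent stochastic differential games in weak formulation}, Ann. Appl. Probab., 30 (2020), 1415--1457.

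\bibitem{Sap} Y. F. Saporito, \emph{Stochastic control and differential games with path-dependent influence of controls on dynamics and running cost}, SIAM J. Control Optim., 57 (2019), 1312--1327.

\bibitem{Sor} P. Soravia, \emph{Optimality principles and representation formulas for viscosity solutions of Hamilton--Jacobi equations. I. Equations of unbounded and degenerate control problems without uniqueness}, Adv. Differential Equations, 4 (1999), 275--296.

\bibitem{Sw} A. \'Swi\c{e}ch, \emph{Another approach to the existence of value functions of stochastic differential games}, J. Math. Anal. Appl., 204 (1996), 884--897.

\bibitem{TZhang} S. Tang and F. Zhang, \emph{Path-dependent optimal stochastic control and viscosity solution of associated Bellman equations}, Discrete Contin. Dyn. Syst., 35 (2015), 5521--5553.

\bibitem{TZhou} S. Tang and J. Zhou, \emph{Viscosity solutions of second order path-dependent partial differential equations and applications}, arXiv:2405.06309.

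\bibitem{FZ} F. Zhang, \emph{The existence of game value for path-dependent stochastic differential game}, SIAM J. Control Optim., 55 (2017), 2519--2542.

\bibitem{JZ} J. Zhang, \emph{Backward Stochastic Differential Equations: From Linear to Fully Nonlinear Theory}, Springer, 2017.

\bibitem{Zhou} J. Zhou, \emph{Viscosity solutions to second order path-dependent Hamilton--Jacobi--Bellman equations and applications}, Ann. Appl. Probab., 33 (2023), 5564--5612.

\end{thebibliography}

\end{document}
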